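\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\nw}[1]{\|#1\|_w}
\newcommand{\ip}[2]{\langle #1,#2\rangle_w}

\title{Optimal Guarantees for Finding Bipartite Components in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

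\begin{abstract}
Almost bipartite components of a hypergraph can be found from eigenvectors of a non-linear signless Laplacian. Macgregor and Sun compute, to any prescribed accuracy, an eigen-pair whose eigenvalue $\lambda$ is at most the least eigenvalue of the clique reduction, and round it to sets of bipartiteness ratio at most $\sqrt{2\lambda}$. We improve both bounds. If all edges have rank at least $r\ge3$, our deterministic algorithm beats the clique eigenvalue by a factor asymptotic to $r2^r/(2\pi)$, and returns sets of ratio at most $\min\{\sqrt{\lambda(2-\lambda)},\,2^{2-r}/r\}$. For every $r\geq4$ our bounds are sharp, including their constants. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm guarantees a smaller eigenvalue or a smaller ratio, even on hypergraphs whose optimum is arbitrarily close to zero.
\end{abstract}

\section{Introduction}

The least eigenvalue of the signless Laplacian of a graph tells us whether the graph has an almost bipartite component, and the corresponding eigenvector locates one~\cite{Tre}. Macgregor and Sun~\cite{MS} carried this connection over to a hypergraph $H$ by means of a non-linear operator $\J_H$. Their main theorem~\cite[Theorem~4.1]{MS} has two parts. First, one can find in polynomial time, to accuracy $\epsilon$, an eigen-pair of $\J_H$ with eigenvalue $\lambda\le\mu(H)$. Here $\mu(H)$ is the least signless eigenvalue of the clique reduction of $H$, and the inequality is strict when all ranks exceed two. Secondly, an eigen-pair can be rounded to sets $L,R$ with bipartiteness ratio $\beta_H(L,R)\le\sqrt{2\lambda}$. The theorem does not quantify the gain over the clique reduction, and it leaves open how small $\lambda$ and $\beta_H(L,R)$ can be made in polynomial time.

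\subsection{Our contribution}

We improve both parts of this theorem, and obtain their optimal form for every minimum rank $r\ge4$. The answer involves the constants
\begin{equation}\label{eq:constants}
\Gamma_r\triangleq\inf_X\frac{\E\left(\max_{i\le r}X_i+\min_{i\le r}X_i\right)^2}{r\,\E X^2},
\qquad B_r\triangleq\frac{2^{2-r}}{r},
\end{equation}
where $X$ ranges over bounded real random variables with $\E X^2>0$, and the $X_i$ are independent copies of $X$. Random signs give $\Gamma_r\le 8/(r2^r)$, and we show that in fact $\Gamma_r\sim2\pi/(r2^r)$.

Our first result is a deterministic algorithm. If all ranks are at least $r\ge3$, then for any fixed $\eta>0$ it achieves
\[
\lambda\le\Gamma_r+\eta\le\frac{r-1}{r-2}\,(\Gamma_r+\eta)\,\mu(H),
\qquad
\beta_H(L,R)\le\min\left\{\sqrt{\lambda(2-\lambda)},\,B_r\right\}.
\]
The factor $\frac{r-1}{r-2}\Gamma_r$ is at most $2/3$ for $r=3$, is at most $3/16$ for $r=4$, and decays exponentially. The algorithm starts from a derandomised sample of a near-optimal $X$. It then reaches an approximate eigen-pair by solving $O(|E|/\epsilon^2)$ convex programs.

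Our second result is that, for $r\geq 4$, these guarantees cannot be improved. Explicit hypergraphs show that the constants are sharp. More importantly, it is $\mathsf{NP}$-hard to tell an almost $2$-colourable $r$-uniform hypergraph from one in which every eigenvalue is at least $\Gamma_r-\eta$ and every pair $(L,R)$ has ratio at least $B_r-\eta$. Hence $\Gamma_r$ and $B_r$ are the exact thresholds for polynomial-time algorithms, however small a positive constant the optimum is promised to be.

\subsection{Related work}

The theorem of Macgregor and Sun also appears in~\cite{Mac}, and we know of no later improvement of it. They show that no multiplicative approximation of the least eigenvalue is possible unless $\mathsf P=\mathsf{NP}$~\cite[Theorem~4.2]{MS}, but their reduction gives no constant additive gap. For graphs, the two-sided sweep is due to Trevisan~\cite{Tre}, the bound $\sqrt{\lambda(2-\lambda)}$ appears in Bauer and Jost~\cite{BJ}, and Soma, Ye and Yoshida~\cite{SYY} give an $O(\log n)$-approximation of the bipartiteness ratio. The hypergraph Cheeger inequalities of~\cite{CLTZ,LTW,KB} concern conductance. The upper bound $B_r$ by itself is the classical derandomised $2$-colouring~\cite{ES}; what we add is its optimality. Our descent step follows the convex-majorant approach to non-linear eigenproblems of Hein and B\"uhler~\cite{HB}, with constraints adapted to $\J_H$.

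H\aa stad~\cite{Has} proved that a random colouring is optimal for splitting sets of size four. Austrin and H\aa stad~\cite{AH} studied when a biased random assignment is optimal for \emph{every} objective, assuming the Unique Games Conjecture. Wenner~\cite{Wen} proved $\mathsf{NP}$-hardness results of this kind for parity, and his is the closest precursor of our lower bound. These results concern Boolean assignments and have an additive error. We need an error relative to $\|f\|^2$ for every real vector $f$, including vectors of vanishingly small support. Our reduction uses H\aa stad's parity test, Khot's smoothness~\cite{Kho}, sums of tests as in Chan~\cite{Chan} and Wenner, and Mossel's analysis of correlated spaces~\cite{Mos}. Hiding the tests among dummy coordinates is in the spirit of Feige and Kilian~\cite{FK}.

\subsection{Organisation}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:base} examines the clique baseline. Section~\ref{sec:alg} gives the algorithm and states our theorems. We analyse the algorithm in Section~\ref{sec:analysis}, and prove its optimality in Section~\ref{sec:opt}.

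\section{Preliminaries}\label{sec:prelim}

\paragraph{Hypergraphs.}
Let $H=(V,E,w)$ have $m$ edges, positive weights, no isolated vertices, and $\rank(e)=|e|\ge2$ for every edge. Inputs to algorithms are rational. Let $d(v)=\sum_{e\ni v}w(e)$ and $\vol(S)=\sum_{v\in S}d(v)$. We write $\Dm_H$ for the diagonal matrix of degrees, and $\ip fg=f^\intercal\Dm_Hg$. For a tuple $x$ of reals let $\Delta(x)=\max_ix_i+\min_ix_i$. For non-zero $f\in\R^V$ define
\[
\Delta_f(e)\triangleq\Delta\big((f(v))_{v\in e}\big),\qquad
Q(f)\triangleq\sum_{e}w(e)\Delta_f(e)^2,\qquad
D(f)\triangleq\frac{Q(f)}{\nw f^2}\in[0,2].
\]
A \emph{pair} $(L,R)$ consists of disjoint vertex sets, not both empty. If $x$ is $1$ on $L$, $-1$ on $R$ and $0$ elsewhere, then the \emph{bipartiteness ratio} of the pair is
\[
\beta_H(L,R)\triangleq\frac{\sum_ew(e)|\Delta_x(e)|}{\vol(L\cup R)}\in[0,1].
\]

\paragraph{The operator.}
Let $S_f(e)$ and $I_f(e)$ be the sets on which $f$ attains its maximum and its minimum in $e$. The operator of~\cite{MS} has the form
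\[
\J_Hf=\sum_ew(e)\Delta_f(e)\,(a_e+b_e),
\]
where the vectors $a_e$ and $b_e$ are supported on $S_f(e)$ and $I_f(e)$ respectively, and each has entries summing to $1$. The rate $\rho=-\Dm_H^{-1}\J_Hf$ obeys two rules.
\begin{itemize}
\item[(R+)] If $\Delta_f(e)>0$, then $\rho$ is constant on $I_f(e)$, and $a_e$ is supported on the maximisers of $\rho$ in $S_f(e)$.
\item[(R--)] If $\Delta_f(e)<0$, then $\rho$ is constant on $S_f(e)$, and $b_e$ is supported on the minimisers of $\rho$ in $I_f(e)$.
\end{itemize}
These are Rules (1) and (2) of~\cite[Lemma~4.1]{MS}, with the contributions of the two ends of an edge written separately. Note that $f^\intercal\J_Hf=Q(f)$.

Eigenvalues are always those of $\Dm_H^{-1}\J_H$. An eigenvector $f$ has eigenvalue $D(f)$, and the least eigenvalue is $\gamma(H)\triangleq\min_fD(f)$~\cite[Lemma~5.6]{MS}. We call $(\lambda,f)$ an \emph{$\epsilon$-eigen-pair} if
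\[
\lambda=D(f)\qquad\text{and}\qquad\nw{\Dm_H^{-1}\J_Hf-\lambda f}\le\epsilon\nw f .
\]
The eigen-pairs computed in~\cite{MS} are approximate as well. Theorem~5.1 there places all but an $\epsilon$-fraction of the spectral mass of $f$ in a window of width $2\epsilon$. By Chebyshev's inequality, an $\epsilon^{3/2}$-eigen-pair has this property.

\section{The clique baseline}\label{sec:base}

The clique reduction $G$ replaces each edge $e$ by a clique with weights $w(e)/(\rank(e)-1)$, and so preserves degrees. Let $\J_G$ be its signless Laplacian, and let $\mu(H)$ be the least eigenvalue of $\Dm_H^{-1}\J_G$. Expanding the squares gives
\begin{equation}\label{eq:clique}
f^\intercal\J_Gf=\sum_e\frac{w(e)}{\rank(e)-1}\left[(\rank(e)-2)\sum_{v\in e}f(v)^2+\Big(\sum_{v\in e}f(v)\Big)^2\right].
\end{equation}
If all ranks are at least $r$, it follows that
\begin{equation}\label{eq:mu}
\mu(H)\ge\frac{r-2}{r-1}.
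\end{equation}
For $r\ge3$ we therefore have $\sqrt{2\mu(H)}\ge1$, whereas every pair has ratio at most $1$. A useful guarantee on the output requires an eigenvalue well below $\mu(H)$.

\section{The descent process and the algorithm}\label{sec:alg}

\subsection{One step of the descent}

Each term of $Q$ has a convex part and a concave part. We linearise the concave part at a witness vertex, and require the witness to remain extreme unless the edge is negligible.

Set $\tau=\epsilon/(34\sqrt m)$. Given $f\ne0$, choose for each edge $e$ a witness $p_e$, and define for $g\in\R^V$
\[
\widetilde\Delta_g(e)\triangleq
\begin{cases}
\max_{v\in e}g(v)+g(p_e),\quad p_e\in I_f(e),&\text{if }\Delta_f(e)\ge0,\\
\min_{v\in e}g(v)+g(p_e),\quad p_e\in S_f(e),&\text{if }\Delta_f(e)<0.
\end{cases}
\]
Let $E'=\{e:w(e)\Delta_f(e)^2>\tau^2\nw f^2\}$. Let $\mathcal C$ be the set of $g$ with $\widetilde\Delta_g(e)=\Delta_g(e)$ for all $e\in E'$. This condition says that $p_e$ is still a minimiser (respectively, a maximiser) in $e$, so $\mathcal C$ is a polyhedral cone containing $f$. We define $\textsc{Step}(f)$ to be the minimiser over $g\in\mathcal C$ of
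\begin{equation}\label{eq:qp}
\Lambda(g)+10\nw{g-f}^2,\qquad\text{where}\quad
\Lambda(g)\triangleq\sum_ew(e)\Delta_f(e)\widetilde\Delta_g(e)-D(f)\ip fg .
\end{equation}
The function $\Lambda$ is convex and piecewise linear. With one extra variable per edge, \eqref{eq:qp} is a rational convex quadratic program, and such programs can be solved exactly in polynomial time~\cite{KTK}.

\subsection{The algorithm and its guarantee}

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Hypergraph $H$, non-zero vector $f_0$, accuracy $\epsilon$}
\Output{An $\epsilon$-eigen-pair, and a pair $(L,R)$}
Compute the vector $f_1$ and the partition $(L_1,R_1)$ of Lemma~\ref{lem:start}\;
Let $f$ be whichever of $f_0,f_1$ has the smaller $D$-value, and set $g:=\textsc{Step}(f)$\;
\While{$\nw{g-f}\ge\tau\nw f/2$}{
Let $f$ be $g$, rescaled and rounded as in Lemma~\ref{lem:conv}\;
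$g:=\textsc{Step}(f)$\;}
\Return $(D(g),g)$, and the best of $(L_1,R_1)$ and the sweep pairs of $g$\;
\caption{\textsc{SampleAndDescend}}\label{alg}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Fix $r\ge2$ and $\eta>0$. Let $H$ be a hypergraph with all ranks at least $r$, and let $f_0\neq0$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item Algorithm~\ref{alg} is deterministic, runs in time polynomial in the input size and $1/\epsilon$, and finds an $\epsilon$-eigen-pair with $\lambda\le\min\{D(f_0),\Gamma_r+\eta\}$. In particular, if $r\ge3$ then
\[
\lambda\le\frac{r-1}{r-2}\,(\Gamma_r+\eta)\,\mu(H).
\]
\item Given any $f$ with $D(f)=\lambda\le1$, one can find in polynomial time a pair with
\[
\beta_H(L,R)\le\min\left\{\sqrt{\lambda(2-\lambda)},\,B_r\right\}.
\]
The bound $B_r$ needs no assumption on $\lambda$.
\end{enumerate}
Moreover, $\Gamma_r\le8/(r2^r)$ for all $r$, and $\Gamma_r=(1+o(1))\,2\pi/(r2^r)$ as $r\to\infty$.
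\end{theorem}

The least eigenvector $f_0$ of the clique reduction has $D(f_0)\le\mu(H)$~\cite[Lemma~5.2]{MS}, so the earlier guarantee is retained when edges of rank two are present. The next theorem shows that the constants in both statements are sharp.

\begin{theorem}\label{thm:sharp}
Let $r\ge4$ and $\eta>0$.
\begin{enumerate}
\item Some $r$-uniform $H$ has $\mu(H)\le\frac{r-2}{r-1}+\eta$ and $\gamma(H)\ge\Gamma_r-\eta$.
\item For every $\lambda\in(0,1)$, some $r$-uniform $H$ has $\gamma(H)\le\lambda+\eta$, while all its pairs satisfy $\beta_H(L,R)\ge\min\{\sqrt{\lambda(2-\lambda)},B_r\}-\eta$.
\end{enumerate}
\end{theorem}

\subsection{Improving the guarantee is \texorpdfstring{$\mathsf{NP}$}{NP}-hard}

One might still hope to do better on hypergraphs that contain a very good pair, as is possible for graphs. The following theorem rules this out.

\begin{theorem}\label{thm:hard}
For every $r\ge4$ and $\eta>0$, it is $\mathsf{NP}$-hard to distinguish between the following cases for a weighted $r$-uniform hypergraph $H$.
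\begin{itemize}
\item \textsc{Yes}: $\gamma(H)\le\eta$, and some partition $(L,R)$ of $V$ has $\beta_H(L,R)\le\eta$.
\item \textsc{No}: $\gamma(H)\ge\Gamma_r-\eta$, and every pair has $\beta_H(L,R)\ge B_r-\eta$.
\end{itemize}
\end{theorem}

Since $D$ and $\beta_H$ are easy to evaluate, it is $\mathsf{NP}$-hard to find in a \textsc{Yes} instance either a vector with $D(f)<\Gamma_r-\eta$ or a pair of ratio below $B_r-\eta$.

\section{Analysis of Algorithm~\ref{alg}}\label{sec:analysis}

\subsection{The starting vector}

Write $\Phi_k(X)=\E\,\Delta(X_1,\dots,X_k)^2$. We first show that one distribution serves all ranks above $r$.

\begin{lemma}\label{lem:mono}
For every bounded $X$, the sequence $\Phi_k(X)/k$, $k\ge2$, is non-increasing.
\end{lemma}
\begin{proof}
Let $x\in\R^k$ with $k\ge3$, and mark two distinct positions holding a maximum and a minimum. Deleting any of the other $k-2$ entries leaves $\Delta$ unchanged. Deleting the marked maximum cannot increase $\Delta$, and deleting the marked minimum cannot decrease it. One of these two deletions therefore does not decrease $|\Delta|$. Writing $x_{-i}$ for $x$ without its $i$th entry, we get $\sum_i\Delta(x_{-i})^2\ge(k-1)\Delta(x)^2$. Taking expectations gives $k\Phi_{k-1}\ge(k-1)\Phi_k$.
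\end{proof}

\begin{lemma}\label{lem:start}
Under the assumptions of Theorem~\ref{thm:main}, one can find in deterministic polynomial time a vector $f_1$ with $D(f_1)\le\Gamma_r+\eta$, and a partition with $\beta_H(L_1,R_1)\le B_r$.
\end{lemma}
\begin{proof}
Fix a rational $\theta\in(\Gamma_r,\Gamma_r+\eta)$. By approximation, there is an $X$ with finitely many values, all values and probabilities rational, such that $\Phi_r(X)<\theta r\,\E X^2$. It depends only on $r$ and $\eta$. Let the entries of $f$ be independent copies of $X$. By Lemma~\ref{lem:mono},
\[
\E\left[Q(f)-\theta\nw f^2\right]=\sum_ew(e)\left(\Phi_{\rank(e)}(X)-\theta\,\rank(e)\,\E X^2\right)<0 .
\]
Fix the entries one at a time, keeping the conditional expectation negative. This takes polynomial time: the probability that all values on an edge lie in a given interval is a product, and these probabilities determine the joint law of the maximum and the minimum. The resulting vector satisfies $Q(f_1)<\theta\nw{f_1}^2$, and in particular is non-zero.

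For a uniformly random $x\in\{\pm1\}^V$ we have $\E\sum_ew(e)|\Delta_x(e)|=\sum_ew(e)2^{2-\rank(e)}\le B_r\vol(V)$. The same method gives $(L_1,R_1)$.
\end{proof}

\subsection{Convergence of the descent process}

\begin{lemma}\label{lem:step}
Let $\nw f=1$, $g=\textsc{Step}(f)$ and $h=g-f$. Then $\nw h\le1/2$ and $D(g)\le D(f)-7\nw h^2$. If $\nw h<\tau/2$, then $(D(g),g)$ is an $\epsilon$-eigen-pair.
\end{lemma}
\begin{proof}
Let $\lambda=D(f)\leq 2$, and write $\|y\|_E^2=\sum_ew(e)y(e)^2$ for $y\in\R^E$. We use the following observation several times: for any $z\in\R^V$,
\begin{equation}\label{eq:lip}
|y(e)|\le2\max_{v\in e}|z(v)|\ \text{ for all }e\quad\Longrightarrow\quad\|y\|_E\le2\nw z .
\end{equation}
It gives $\|\Delta_g-\Delta_f\|_E\le2\nw h$ and $\|\widetilde\Delta_g-\Delta_f\|_E\le2\nw h$. Since $f$ is feasible in~\eqref{eq:qp} and $\widetilde\Delta_f=\Delta_f$,
\[
10\nw h^2\le\Lambda(f)-\Lambda(g)\le(2\sqrt2+2)\nw h ,
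\]
and so $\nw h\le1/2$. Every edge satisfies $\Delta_f(e)\Delta_g(e)\le\Delta_f(e)\widetilde\Delta_g(e)$. Expanding around $f$, we obtain
\[
Q(g)-\lambda\nw g^2\le2\big(\Lambda(g)-\Lambda(f)\big)+\|\Delta_g-\Delta_f\|_E^2\le-16\nw h^2 .
\]
Dividing by $\nw g^2\le9/4$ proves the bound on $D(g)$.

Now suppose that $\nw h<\tau/2$. Let $\rho=-\Dm_H^{-1}\J_Hg$ and $s=\rho+D(g)g$. Then $\ip sg=0$, and we must show that $\nw s\le\epsilon\nw g$. Let $\delta(e)$ and $\widetilde\delta(e)$ be the right derivatives at $t=0$ of $\Delta_{g+ts}(e)$ and $\widetilde\Delta_{g+ts}(e)$. By~\eqref{eq:lip}, both $\|\delta\|_E$ and $\|\widetilde\delta\|_E$ are at most $2\nw s$.

We have $\delta(e)=\max_{S_g(e)}s+\min_{I_g(e)}s$, and $s-\rho$ is constant on each of these two sets. The rules (R$\pm$) at $g$ therefore give $\delta(e)=(a_e+b_e)^\intercal s$ whenever $\Delta_g(e)\ne0$. Hence
\begin{equation}\label{eq:resid}
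\sum_ew(e)\Delta_g(e)\delta(e)=s^\intercal\J_Hg=-\ip s\rho=-\nw s^2 .
\end{equation}

Let $e\in E'$. As $\|\Delta_g-\Delta_f\|_E<\tau$, the numbers $\Delta_g(e)$ and $\Delta_f(e)$ have the same non-zero sign. If it is positive, then $p_e\in I_g(e)$, and $s$ is constant on $I_g(e)$ by (R+). Thus $p_e$ minimises $g+ts$ on $e$ for all small $t\geq0$. The negative case is symmetric. It follows that $g+ts\in\mathcal C$ for small $t\ge0$, and that $\widetilde\delta=\delta$ on $E'$. By the optimality of $g$, the identity $\ip fs=-\ip hs$ and~\eqref{eq:resid},
\begin{align*}
0&\le\sum_ew(e)\Delta_f(e)\widetilde\delta(e)+(\lambda+20)\ip hs\\
&=-\nw s^2+\sum_ew(e)(\Delta_f-\Delta_g)(e)\,\delta(e)+\sum_{e\notin E'}w(e)\Delta_f(e)(\widetilde\delta-\delta)(e)+(\lambda+20)\ip hs\\
&\le-\nw s^2+\left(4\nw h+4\tau\sqrt m+22\nw h\right)\nw s .
\end{align*}
Therefore $\nw s\le17\tau\sqrt m=\epsilon/2\le\epsilon\nw g$.
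\end{proof}

\begin{lemma}\label{lem:conv}
With suitable rounding, the loop of Algorithm~\ref{alg} stops after $O(m/\epsilon^2)$ iterations and takes polynomial time. It returns an $\epsilon$-eigen-pair with $\lambda\le\min\{D(f_0),D(f_1)\}$.
\end{lemma}
\begin{proof}
The step commutes with positive scaling of $f$, so Lemma~\ref{lem:step} applies to every iteration. Scale the weights to be integers. A step that does not stop the loop lowers $D$ by at least $7\tau^2/4$. After such a step, scale $g$ by a power of two so that $1\le\nw g\le2$, and round its entries so that it moves by at most $\tau^2/100$ in norm. This needs $O(\log(\vol(V)/\tau))$ bits per entry. By~\eqref{eq:lip} the function $\sqrt Q$ is $2$-Lipschitz, so the rounding changes $D$ by less than $\tau^2/2$. Each iteration therefore lowers $D\in[0,2]$ by at least $\tau^2$. The last step is not rounded, and Lemma~\ref{lem:step} gives the conclusion.
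\end{proof}

\subsection{A sharp Cheeger-type inequality}

For $0<t<\max_vf(v)^2$ let $x_t(v)=\mathrm{sign}(f(v))\one{f(v)^2>t}$. These vectors define at most $|V|$ pairs, the \emph{sweep pairs} of $f$.

\begin{lemma}\label{lem:sweep}
If $D(f)=\lambda\le1$, then some sweep pair has ratio at most $\sqrt{\lambda(2-\lambda)}$.
\end{lemma}
\begin{proof}
We have $\int\nw{x_t}^2\,dt=\nw f^2$. Let $a$ and $b$ be the maximum and minimum of $f$ on an edge $e$. The integral $\int|\Delta_{x_t}(e)|\,dt$ equals $a^2+b^2$ if $ab\ge0$, and $|a^2-b^2|$ otherwise. For any $\kappa\in(0,1]$ it is at most
\[
\frac{1-\kappa^2}{2\kappa}(a+b)^2+\kappa(a^2+b^2)=\frac{(a+b)^2}{2\kappa}+\frac{\kappa(a-b)^2}2 .
\]
In the first case this follows from the left-hand form, since $(a+b)^2\ge a^2+b^2$ and $\frac{1+\kappa^2}{2\kappa}\ge1$. In the second case it follows from the right-hand form by the AM--GM inequality. Now sum over the edges, using $a^2+b^2\le\sum_{v\in e}f(v)^2$. Some sweep pair then has ratio at most $\frac{1-\kappa^2}{2\kappa}\lambda+\kappa$. Take $\kappa=\sqrt{\lambda/(2-\lambda)}$, or let $\kappa\to0$ if $\lambda=0$.
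\end{proof}

\subsection{The value of \texorpdfstring{$\Gamma_r$}{the constant}}

\begin{lemma}\label{lem:asym}
As $r\to\infty$, we have $r2^r\Gamma_r\to2\pi$.
\end{lemma}
\begin{proof}
Let $q$ be the non-decreasing quantile function of $X$. Then $\Phi_r(X)=\E(q(U)+q(U'))^2$, where $U$ and $U'$ are the minimum and maximum of $r$ uniform points of $(0,1)$. Their joint density is $p(u,v)=r(r-1)(v-u)^{r-2}$ for $u<v$. Fix $S>0$, substitute $u=\frac12+\frac s{2r}$, and let $W$ be the window $|s|\le S$. Uniformly on $W$,
\begin{equation}\label{eq:window}
r(1-u)^{r-1}du=(1+o(1))2^{-r}e^{-s}ds,\qquad ru^{r-1}du=(1+o(1))2^{-r}e^{s}ds .
\end{equation}

For the upper bound take $q=\tanh s$ on $W$, and $q=\mathrm{sign}(s)$ elsewhere. Then $\E X^2\to1$, and
\[
(q(U)+q(U'))^2\le(1+q(U))^2+(1-q(U'))^2+4\cdot\one{U,U'\in W}.
\]
The last event has probability $(S/r)^r=o(2^{-r})$. The point $U$ lies above $W$ with probability at most $2^{-r}e^{-S}$, and $\int_\R e^{-s}(1+\tanh s)^2ds=\int_\R ds/\cosh s=\pi$. By~\eqref{eq:window} and symmetry, $2^r\Phi_r(X)\le2\pi+8e^{-S}+o(1)$.

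For the lower bound let $\int q^2=1$. Since $2\pi<8$, we may assume that $\Phi_r(X)\le8\cdot2^{-r}$. Let $c$ be the mean of $q$ on $[4/5,1]$. On $[0,1/5]\times[4/5,1]$ we have $p\ge(3/5)^r$, and hence
\begin{equation}\label{eq:flat}
\int_0^{1/5}(q+c)^2+\int_{4/5}^1(q-c)^2=5\int_0^{1/5}\!\!\int_{4/5}^1(q(u)+q(v))^2\,dv\,du=O\big((5/6)^r\big).
\end{equation}
By monotonicity, $-c-o(1)\le q\le c$ on $[1/5,4/5]$. Together with~\eqref{eq:flat} and $\int q^2=1$, this gives $|c|\ge1-o(1)$.

Consider the $L^2(p)$ norm of $q(u)+q(v)$ on the two disjoint regions $W\times[4/5,1]$ and $[0,1/5]\times W$. On both regions $p=O(r^22^{-r})$. Replace $q(v)$ by $c$ on the first, and $q(u)$ by $-c$ on the second. By~\eqref{eq:flat}, the norm changes by $o(2^{-r/2})$. For $u\in W$ we have $\int_{4/5}^1p(u,v)\,dv=(1-o(1))r(1-u)^{r-1}$, and the second region is symmetric. By~\eqref{eq:window}, the square of the new norm is
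\[
(1+o(1))2^{-r}\int_{-S}^S\left[e^{-s}(q+c)^2+e^s(q-c)^2\right]ds\ \ge\ (1+o(1))2^{-r}\int_{-S}^S\frac{2c^2}{\cosh s}\,ds ,
\]
where we minimised the integrand over the value of $q$. All error terms are uniform in $q$. Letting $r\to\infty$ and then $S\to\infty$ in both bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first statement follows from Lemmas~\ref{lem:start} and~\ref{lem:conv} together with~\eqref{eq:mu}. The second follows from Lemmas~\ref{lem:start} and~\ref{lem:sweep}. A uniform sign $X$ has $\Phi_r(X)=8\cdot2^{-r}$, and Lemma~\ref{lem:asym} gives the asymptotics.
\end{proof}

\section{Optimality of Algorithm~\ref{alg}}\label{sec:opt}

We treat eigenvalues and bipartiteness ratios together. For $x\in\R^r$ with maximum $a$ and minimum $b$, we define a cost $c(x)$ and a constant $\theta$ in two settings:
\begin{itemize}
\item $f$ is real-valued, $c(x)=(a+b)^2$, and $\theta=\Gamma_r$;
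\item $f$ takes values in $\{0,\pm1\}$, $c(x)=\big|a|a|+b|b|\big|$, and $\theta=B_r$.
\end{itemize}
The quotient $\sum_ew(e)c(f|_e)/\nw f^2$ equals $D(f)$ in the first setting, and the bipartiteness ratio in the second. In both settings $\theta\le1/8$ for $r\ge4$. The cost is continuous and homogeneous of degree two, and it satisfies
\begin{equation}\label{eq:cost}
0\le c(x)\le2\sum_ix_i^2,\qquad c(x)\ge x_i^2/4\ \text{ if }|x_j|\le|x_i|/2\text{ for all }j\ne i .
\end{equation}

\begin{lemma}\label{lem:iid}
In either setting, if $X$ takes values in the range of $f$, then $\E\,c(X_1,\dots,X_r)\ge\theta r\,\E X^2$.
\end{lemma}
\begin{proof}
In the first setting this is the definition of $\Gamma_r$. In the second, let $X$ equal $1,-1,0$ with probabilities $p,p',z$. Then
\[
\E\,c=p^r+p'^r+(1-p)^r+(1-p')^r-2z^r\ge2^{1-r}\big[(1-z)^r+(1+z)^r\big]-2z^r
\]
by convexity. By the binomial theorem the bracket is at least $2+(2^r-2)z^r$. Hence $\E\,c\ge2^{2-r}(1-z^r)\ge rB_r(1-z)$.
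\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $C_N$ be the complete $r$-uniform hypergraph on $N$ vertices. Draw $r$ of its vertices independently. A repetition has probability at most $r^2/N$, and this event is independent of any single draw. By Lemma~\ref{lem:iid} and~\eqref{eq:cost}, every quotient in $C_N$ is therefore at least $\theta-2r^2/N$. In both constructions we attach a gadget to $C_N$. We first take $N$ large, and then give the edges of $C_N$ a common weight that is large compared with the whole gadget.

\paragraph{The first statement.}
Let $k=r-1\ge3$, and build a tree of depth $\ell$ with unit weights. Each vertex of depth $j<\ell$ is the parent in $k$ edges, and each of these edges contains $k$ new vertices of depth $j+1$. Identify the leaves with distinct vertices of $C_N$.

Let $f=(-1/k)^j$ at depth $j<\ell$, and $f=0$ on $C_N$. Depth $j$ has $k^{2j}$ vertices, so $\nw f^2\ge k\ell$. The sum of $f$ over an edge vanishes except in the last layer, where the squares of these sums add up to $k$. By~\eqref{eq:clique}, $\mu(H)\le\frac{r-2}{r-1}+\frac1\ell$.

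Now let $f$ be arbitrary. A tree edge with parent value $x$ and child values $y_i$ has $|\Delta_f(e)|\ge|x|-\max_i|y_i|$, and so $\Delta_f(e)^2\ge x^2/2-\sum_iy_i^2$. Sum this over the tree. For a non-leaf $v$, the coefficient of $f(v)^2$ is at least $k/2-1\ge(k+1)/8\ge\Gamma_rd(v)$. For a leaf it is $-1$, which is negligible against the weights in $C_N$. Hence $D(f)\ge\Gamma_r-\eta$.

\paragraph{The second statement.}
Let $\beta=\sqrt{\lambda(2-\lambda)}$ and $\kappa=(1+\beta)/(1-\beta)$. Take new vertices $v_1,\dots,v_\ell$. Choose in $C_N$ a vertex $v_{\ell+1}$ and a set $Z$ of $r-2$ further vertices. For $1\leq j\le\ell$ add the edge $e_j=\{v_j,v_{j+1}\}\cup Z$ with weight $\kappa^j$. The vector with $f(v_j)=(-\kappa^{-1/2})^j$ for $j\le\ell$ and $f=0$ on $C_N$ satisfies
\[
D(f)\to\frac{(\sqrt\kappa-1)^2}{\kappa+1}=\lambda\qquad\text{as }\ell\to\infty .
\]
Let $x\in\{0,\pm1\}^V$ be non-zero. If $x$ is non-zero somewhere on $C_N$, then $C_N$ dominates its volume, and its ratio is at least $B_r-\eta$. Otherwise $|\Delta_x(e_j)|\ge|x(v_j)|-|x(v_{j+1})|$ for all $j$, and so
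\[
\sum_ew(e)|\Delta_x(e)|\ge\sum_{j\le\ell}(\kappa^j-\kappa^{j-1})|x(v_j)|\ge\frac{\kappa-1}{\kappa+1}\nw x^2=\beta\nw x^2 .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We construct a hypergraph such that, in the \textsc{No} case, the values of any vector on a random edge behave like a mixture of i.i.d.\ samples. Lemma~\ref{lem:iid} then applies to each component of the mixture. All parameters below are constants depending only on $r$ and $\eta$, and we choose them at the end.

\subsubsection{The basic test}

A Label Cover instance is a multiset of constraints $(u,v,\pi)$, where $u\in\cU$, $v\in\cV$ and $\pi:\Sigma_\cV\to\Sigma_\cU$. A labelling $\sigma$ satisfies the constraint if $\pi(\sigma(v))=\sigma(u)$. For every $\xi>0$ there are constant-size alphabets for which it is $\mathsf{NP}$-hard to distinguish satisfiable instances (\textsc{Yes}) from instances in which no labelling satisfies more than a $\xi$-fraction of the constraints (\textsc{No})~\cite{ALMSS,Raz}.

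We may also assume \emph{smoothness}: for every $v$ and all labels $a\ne a'$, a random constraint at $v$ has $\pi(a)=\pi(a')$ with probability at most $\xi$. To obtain it, draw $\lceil1/\xi\rceil$ independent constraints $(u_i,v_i,\pi_i)$ and a uniform index $j$. Form a new constraint with $v=(v_i)_i$ and $u=(j,u_j,(v_i)_{i\ne j})$, whose projection applies $\pi_j$ in coordinate $j$ and copies the other coordinates. Two distinct labels collide for at most one value of $j$. Satisfiability is preserved. So is soundness, as one sees by fixing $j$ and the other constraints.

Let
\[
\Omega=\{*\}\sqcup\big(\cU\times\F_2^{\Sigma_\cU}\big)\sqcup\big(\cV\times\F_2^{\Sigma_\cV}\big),
\]
and fix a rational noise rate $\alpha\in(0,1/2)$. We define three distributions $P_\circ,P_0,P_1$ on $\Omega^4$. Draw a constraint $(u,v,\pi)$. Assign the \emph{roles} $\cV,\cV,\cU$ and ``free'' to the four positions in uniformly random order. The free position receives a uniformly random \emph{type} in $\{*,\cU,\cV\}$, and the type of any other position is its role. Position $i$ then receives $*$, $(u,x_i)$ or $(v,y_i)$ according to its type, with the vectors drawn as follows.
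\begin{itemize}
\item Under $P_\circ$, all the vectors are independent and uniform.
\item Under $P_b$ with $b\in\F_2$, the $x_i$ are independent and uniform, and the $y_i$ are uniform subject to
\begin{equation}\label{eq:test}
\sum_iy_i=\Big(\sum_ix_i\Big)\circ\pi+b\mathbf 1+\zeta .
\end{equation}
Here the entries of $\zeta$ are independent, and each equals $1$ with probability $\alpha$.
\end{itemize}
There are always at least two positions of type $\cV$. Hence each single vector is uniform, and all positions have the same marginal $\nu$ under all three distributions. We extend the distributions to $\Omega^r$ by appending $r-4$ independent samples of $\nu$. From now on, norms of functions are $L^2$ norms with respect to the underlying probability measure.

\begin{lemma}\label{lem:indist}
For all $\alpha$ and $\delta>0$ there is $\xi>0$ such that, in the \textsc{No} case, all $b\in\F_2$ and all $\phi_1,\dots,\phi_r:\Omega\to[-1,1]$ satisfy
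\[
\Big|\E_{P_b}\prod_i\phi_i(z_i)-\E_{P_\circ}\prod_i\phi_i(z_i)\Big|\le\delta .
\]
\end{lemma}
\begin{proof}
Fix the types, which are independent of the constraint. For $A\subseteq\Sigma_\cV$, let $F_v(A)$ be the product of the Fourier coefficients at $A$ of the functions $\phi_i(v,\cdot)$, over the positions $i\leq4$ of type $\cV$. Define $G_u(A')$ for $A'\subseteq\Sigma_\cU$ in the same way. The first product has at least two factors and the second has at least one. Parseval's identity therefore gives $\sum_A|F_v(A)|\le1$ and $\sum_{A'}G_u(A')^2\le1$.

Expand the expectation under $P_b$ using~\eqref{eq:test}. The term $A=\emptyset$ is the expectation under $P_\circ$. The difference is thus at most
\[
\E_{(u,v,\pi)}\sum_{A\ne\emptyset}(1-2\alpha)^{|A|}\,|F_v(A)|\,|G_u(\pi_{\rm odd}(A))| ,
\]
where $\pi_{\rm odd}(A)$ is the set of labels with an odd number of preimages in $A$. Fix an integer $k$. Sets of size greater than $k$ contribute at most $(1-2\alpha)^k$. By smoothness, the other sets on which $\pi$ is not injective contribute at most $k^2\xi$. Let $\vartheta$ be the contribution of the remaining sets; for these, $\pi_{\rm odd}(A)=\pi(A)\ne\emptyset$.

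Let each $v$ choose $A$ with probability $|F_v(A)|$, and let each $u$ choose $A'$ with probability $G_u(A')^2$. Each takes a uniform element of its set as its label, or an arbitrary label if it has chosen no non-empty set. If $A$ is one of the remaining sets and $A'=\pi(A)$, the constraint is satisfied with probability at least $1/k$. By Cauchy--Schwarz, the expected fraction of satisfied constraints is at least $\vartheta^2/k$. Hence $\vartheta\le\sqrt{k\xi}$. Choose $k$ large, and then $\xi$ small.
\end{proof}

The free position provides a correlation bound that depends on neither $\alpha$ nor the alphabets.

\begin{lemma}\label{lem:corr}
Let $\phi:\Omega\to\R$ have mean zero under $\nu$, and let $i\le r$. Suppose that either $z\sim P_\circ$ and $Z=(z_j)_{j\ne i}$, or $z\sim P_b$ and $Z=z_j$ for a single $j\ne i$. Then
\[
\big\|\E[\phi(z_i)\mid Z]\big\|^2\le\tfrac{35}{36}\|\phi\|^2 .
\]
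\end{lemma}
\begin{proof}
The case $i>4$ is trivial. For $i\le4$ we show that $\E\,\mathrm{Var}(\phi(z_i)\mid Z)\ge\|\phi\|^2/36$. Conditioning in addition on the constraint and the roles can only decrease the left-hand side.

With probability $1/4$ position $i$ is free, and then $z_i$ is conditionally independent of $Z$. This is clear under $P_\circ$. Under $P_b$, a $\cU$-vector is independent of any one other vector. If the free type is $\cV$, then there are three $\cV$-vectors, and they are pairwise independent. Finally, the law of $Z$ does not depend on the free type.

In this case $z_i=*$ with conditional probability $1/3$. Any random variable $Y$ satisfies $\mathrm{Var}\,Y\ge\Pr[Y=y]\cdot\E(Y-y)^2$, as follows from $\mathrm{Var}\,Y=\frac12\E(Y-Y')^2$ with $Y'$ an independent copy. The law of the free position, averaged over the constraint, gives weight $1/3$ to each type, and so is at least $\nu/3$ pointwise. The expected conditional variance is therefore at least
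\[
\tfrac14\cdot\tfrac13\cdot\tfrac13\,\E_\nu(\phi-\phi(*))^2\ge\|\phi\|^2/36 .\qedhere
\]
\end{proof}

To avoid repeated vertices within an edge, we now attach to every position an independent uniform \emph{tag} in $[N]$, keeping the names $\Omega,\nu,P_\circ,P_b$. Both lemmas remain valid, because each function can first be averaged over its tag.

\subsubsection{The hypergraph}

The vertex set is $\Omega^K$. We draw a tuple $(z_1,\dots,z_r)$ of vertices as follows.
\begin{enumerate}
\item Choose $j\in\{1,\dots,\ell\}$ uniformly. Put each $k\in[K]$ into a set $T$ independently with probability $36^{-j}$.
\item Draw $\omega\sim\nu^{[K]\setminus T}$. All $r$ vertices agree with $\omega$ outside $T$.
\item Independently for each $k\in T$, draw the $k$th coordinates of the $r$ vertices from $P_1$ if $k=\min T$, and from $P_0$ otherwise.
\end{enumerate}
Call the draw \emph{bad} if $T=\emptyset$, or if two tags in coordinate $\min T$ coincide. This has probability
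\[
p_{\rm bad}\le(1-36^{-\ell})^K+r^2/N .
\]
Each $z_i$ has law $\nu^K$ and is independent of the bad event. The weight of an $r$-set is its probability conditioned on the draw not being bad. This defines an $r$-uniform hypergraph $H$ with rational weights, computable in polynomial time. Its total weight is $1$, and $\nw f^2=r\|f\|^2$.

\paragraph{Completeness.}
Let $\sigma$ satisfy all the constraints. Give the elements $*$, $(u,x)$ and $(v,y)$ the bits $0$, $x(\sigma(u))$ and $y(\sigma(v))$, ignoring tags. Colour a vertex by the sum modulo $2$ of the bits of its $K$ coordinates, and consider the sum of the colours of $z_1,\dots,z_4$. A coordinate outside $T$ contributes $0$. By~\eqref{eq:test}, a coordinate drawn from $P_b$ contributes $b+\zeta(\sigma(v))$. Given that the draw is not bad, the sum is therefore $1$ with probability at least $1-K\alpha$, and then the edge has both colours. The resulting partition has ratio at most $2K\alpha/r$, and its sign vector shows that $\gamma(H)\le4K\alpha/r$.

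\subsubsection{Soundness}

Assume the \textsc{No} case. Until the last paragraph of the proof, we do not condition on the draw being good. For $\phi:\Omega^T\to\R$, let $\phi=\sum_{S\subseteq T}\phi_S$ be the orthogonal Efron--Stein decomposition. Here $\phi_S$ depends only on the coordinates in $S$, and has mean zero in each of them. Define
\[
\dev(\phi)^2\triangleq\sum_{\emptyset\ne S\subseteq T}(35/36)^{|S|}\|\phi_S\|^2 .
\]

\begin{lemma}\label{lem:dev}
The following statements hold. In the first two, $T$ is fixed and $z_i$ denotes the restriction of the $i$th vertex to $T$.
\begin{enumerate}
\item If $\phi_1,\dots,\phi_r:\Omega^T\to[0,1]$, then $\big|\E\prod_i\phi_i(z_i)-\prod_i\E\phi_i\big|\le K\delta+\sum_i\dev(\phi_i)$.
\item If $\phi,\psi:\Omega^T\to\R$ and $i\ne j$, then $\E\,\phi(z_i)\psi(z_j)\le\E\phi\cdot\E\psi+\|\phi\|\,\dev(\psi)$.
\item If $F:\Omega^K\to\R$, then $\E_{T,\omega}\,\dev(F(\omega,\cdot))^2\le\|F\|^2/\ell$.
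\end{enumerate}
\end{lemma}
\begin{proof}
Each conditional expectation operator in Lemma~\ref{lem:corr} fixes constants, and maps mean-zero functions to mean-zero functions. A tensor product $\mathcal M$ of such operators therefore maps the components $\phi_S$ to mutually orthogonal functions, with $\|\mathcal M\phi_S\|^2\le(35/36)^{|S|}\|\phi_S\|^2$. Hence $\|\mathcal M\phi-\E\phi\|\le\dev(\phi)$, and the second statement follows by Cauchy--Schwarz.

For the first statement, replace $P_0$ or $P_1$ by $P_\circ$ in one coordinate at a time. With the other coordinates fixed, Lemma~\ref{lem:indist} bounds each change by $\delta$. Under $P_\circ^T$, replace the functions by their means one at a time. The $i$th replacement costs at most $\dev(\phi_i)$, by the bound just proved.

For the third statement, orthogonality gives $\E_\omega\|F(\omega,\cdot)_{S'}\|^2=\sum_{S:S\cap T=S'}\|F_S\|^2$. The coefficient of $\|F_S\|^2$ in the expectation is therefore
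\[
\E_T\left[(35/36)^{|S\cap T|}\one{S\cap T\ne\emptyset}\right]=\frac1\ell\sum_{j=1}^\ell\left[(1-36^{-j-1})^{|S|}-(1-36^{-j})^{|S|}\right].
\]
The sum telescopes, so this is at most $1/\ell$.
\end{proof}

The next lemma turns these estimates into an error proportional to $\|f\|^2$. It measures each restriction of $f$ at its own scale, and treats unusually large values separately.

\begin{lemma}\label{lem:sound}
For every $\epsilon\in(0,1)$ there is $C=C(r,\epsilon)$ such that, in either setting, every $f$ on $\Omega^K$ satisfies
\[
\E\,c\big(f(z_1),\dots,f(z_r)\big)\ge\left(\theta r-12\epsilon-CK\delta-C/\sqrt\ell\right)\|f\|^2 .
\]
\end{lemma}
\begin{proof}
Let $M=r^2/\epsilon$. By uniform continuity, we can partition $[-M,M]$ into intervals $I_0,\dots,I_q$ such that $c$ varies by at most $\epsilon$ on each product of $r$ of them. We take $I_0=[-\kappa,\kappa]$ with $\kappa>0$. The constants $C_1,C_2,C_3$ below depend only on $r$ and $\epsilon$.

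Fix $(T,\omega)$ and let $g=f(\omega,\cdot)$. Restrictions with $g=0$ contribute nothing, and we omit them from all averages. Otherwise let $t\in\{2^k:k\in\mathbb Z\}$ satisfy $t/2<\|g\|\le t$. Put $x_i=g(z_i)/t$, and let $X_1,\dots,X_r$ be independent copies of a variable $X$ with the law of $x_1$. Then $\E X^2\le1$. Define
\[
\cE\triangleq\dev(|g|/t)+\sum_{a=0}^q\dev\big(\one{g/t\in I_a}\big).
\]

\emph{Bounded values.} Replace $c$ by its infimum on each product of intervals, and apply Lemma~\ref{lem:dev}(1) to the indicators. This gives
\[
\E\big[c(x);\,\max_i|x_i|\le M\big]\ge\E\big[c(X_1,\dots,X_r);\,\max_i|X_i|\le M\big]-\epsilon-C_1(K\delta+\cE).
\]
Let $p=\Pr[|X|\le M]\ge1-M^{-2}$. By homogeneity, Lemma~\ref{lem:iid} applies to $X$ conditioned on $|X|\le M$. The expectation on the right is therefore at least
\[
\theta r\,p^{r-1}\,\E[X^2;|X|\le M]\ge\theta r\,\E[X^2;|X|\le M]-\epsilon .
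\]

\emph{Large values.} We claim that, pointwise,
\[
c(x)\,\one{\max_i|x_i|>M}\ge\frac14\sum_i\one{|x_i|>M}\Big(x_i^2-2\sum_{j\ne i}|x_i||x_j|\Big).
\]
Indeed, the $i$th term is positive only if $|x_j|<|x_i|/2$ for all $j\ne i$. This happens for at most one $i$, and then~\eqref{eq:cost} applies. Since $\E[|X|;|X|>M]\le1/M$ and $\E|X|\leq1$, Lemma~\ref{lem:dev}(2) gives $\E[|x_i||x_j|;|x_i|>M]\le1/M+\cE$. As $\theta\le1/4$, we obtain
\[
\E\big[c(x);\,\max_i|x_i|>M\big]\ge\theta r\,\E[X^2;|X|>M]-\epsilon-r^2\cE .
\]
Adding the two estimates and multiplying by $t^2$ yields
\begin{equation}\label{eq:local}
\E\,c\big(g(z_1),\dots,g(z_r)\big)\ge\theta r\|g\|^2-t^2\big(3\epsilon+C_2(K\delta+\cE)\big).
\end{equation}

\emph{Averaging over $(T,\omega)$.} We have $\E\|g\|^2=\|f\|^2$ and $\E t^2\le4\|f\|^2$, so it remains to bound $\E[t^2\cE]$. The scale $t$ depends on the restriction, so we sum over all scales. For each $s\in\{2^k:k\in\mathbb Z\}$, define functions on $\Omega^K$ by
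\[
F_{0,s}=s\,\one{f/s\notin I_0},\qquad F_{a,s}=s\,\one{f/s\in I_a}\quad(1\leq a\le q).
\]
These vanish unless $s<|f|/\kappa$. Hence $\sum_sF_{a,s}^2\le2f^2/\kappa^2$ pointwise, for each $a$. Complementing an indicator does not change $\dev$, so Lemma~\ref{lem:dev}(3) gives
\[
\E\left[t^2\,\dev\big(\one{g/t\in I_a}\big)^2\right]\le\sum_s\E\,\dev\big(F_{a,s}(\omega,\cdot)\big)^2\le\frac{2\|f\|^2}{\kappa^2\ell}.
\]
The same statement gives $\E\,\dev(|g|)^2\le\|f\|^2/\ell$. By Cauchy--Schwarz, $\E[t^2\cE]\le C_3\|f\|^2/\sqrt\ell$. Averaging~\eqref{eq:local} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The bad event is independent of each $z_i$. By~\eqref{eq:cost}, bad draws thus contribute at most $2rp_{\rm bad}\|f\|^2$ to the expectation in Lemma~\ref{lem:sound}. In the \textsc{No} case, every non-zero $f$ in either setting therefore satisfies
\[
\frac{\sum_ew(e)c(f|_e)}{\nw f^2}\ge\theta-\frac{12\epsilon+CK\delta+C/\sqrt\ell}{r}-2p_{\rm bad}.
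\]
Choose first $\epsilon$, then $\ell$, then $K$ and $N$, and then $\delta$, so that the total error is at most $\eta$. Choose $\alpha\le\eta/K$, which gives the \textsc{Yes} case by the completeness argument. Finally, choose $\xi$ by Lemma~\ref{lem:indist}.
\end{proof}

\section{Concluding remarks}

For every minimum rank $r\ge4$, we have determined the best eigenvalue and the best bipartiteness ratio that can be guaranteed in polynomial time, together with the exact worst-case gain over the clique reduction. Two questions remain.

The first concerns rank three. Here Theorem~\ref{thm:main} applies, and complete hypergraphs show that $\Gamma_3$ and $B_3$ are the best bounds valid for all inputs. However, Theorem~\ref{thm:hard} does not extend unless $\mathsf P=\mathsf{NP}$. A partition cuts two pairs of a split triple and no pair of any other triple. On a \textsc{Yes} instance, the $0.878$-approximation for maximum cut~\cite{GW} thus gives ratio at most $0.082+O(\eta)$, which is below $B_3=1/6$. We have not determined the thresholds in this case. The second question is whether Theorem~\ref{thm:hard} holds with \textsc{Yes} instances that are exactly $2$-colourable.

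\end{document}
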